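# Sharp thresholds for the coupling between noisy matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask when maximizing the coupling between isometric projections of two matrices finds structure rather than noise. Each matrix is a fixed low-rank pattern plus a large normalized random matrix with independent entries, and the dimension $k$ of the projections is fixed. We determine the limit of the set of all projections. For two matrices with a common pattern $M$ and $k\ge 2$, we deduce that recovery has a sharp threshold, at which the largest eigenvalue $\rho$ of $M\otimes M+M^T\otimes M^T$ lies between $1$ and $\sqrt2$. Both values occur. For Gaussian noise and a uniformly random planted subspace, no method succeeds when $\rho<1$. Coupling with a suitable second matrix succeeds whenever $\rho>1$, provided that $k$ is at least the order of $M$. The directed path on three clusters is a worst case. We solve it exactly for $k=3$ and show that the matching of the clusters appears discontinuously.

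*AMS classification:* 15A60; 15B52; 60B20; 05C50

*Keywords:* Isometric projection; Random matrix; Phase transition; Similarity matrix; Graph matching

## 1. Introduction

Large matrices are often compared through their projections on small subspaces. For real matrices $A$ and $B$ of orders $m$ and $n$, Fraikin, Nesterov and Van Dooren [11,12] proposed to choose both subspaces at once, by maximizing the coupling

$$f(U,V)=\operatorname{tr}(U^TAUV^TB^TV),\qquad U^TU=V^TV=I_k. \tag{1.1}$$

They report two experiments in [11]. On random matrices, their two algorithms often stop at different points. On two random directed graphs, each made of three clusters arranged along a path, the projections find the clusters and match them in the right order.

In this paper, we study what lies between these experiments. *How strong must a structure be before the maximizers of (1.1) follow it instead of the noise?*

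We fix $k$ and let $m$ and $n$ grow. Each matrix consists of a small pattern, planted in an unknown subspace, and of noise with independent entries. The strength of a pattern $M$ is measured by

$$\rho(M)=\lambda_{\max}(M\otimes M+M^T\otimes M^T).$$

If both matrices carry the same pattern and $k\ge2$, there is a sharp threshold, located between $\rho=1$ and $\rho=\sqrt2$. We give it in closed form for $k=2$. For $k$ at least the order of $M$, we characterize the patterns with threshold $1$, and we show that a suitable second matrix lowers the threshold of every pattern to $1$. This is the best possible value in the Gaussian model with a uniformly random subspace.

Thresholds for the eigenvectors and singular vectors of low-rank perturbations are classical [3,4], and much more general eigenvalue problems are treated in [1]. Directed graphs are commonly clustered by singular vectors [20] or by Hermitian matrices [9]. Problem (1.1), however, is not an eigenvalue problem for non-symmetric matrices and $k>1$. The closest work on projections concerns matrices without a pattern: the limiting numerical range was found in [8], and Gerhold and Shalit [13] proved the convergence of matrix ranges. These sets are convex. With a pattern, we need the actual set of projections, together with their position relative to the planted subspace.

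We do not claim the criterion $\rho>1$ itself as new. Criteria of this kind govern estimation and message passing in matrix tensor product models [19,21], and a spectral method attaining such a criterion in multi-view Wigner models is given in [22]. Our contribution is the limit of the coupling problem and the comparison of its threshold with this benchmark.

Section 2 describes the model and its relation to graphs. The limit of the set of projections is found in Section 3, and the thresholds are derived in Section 4. Section 5 solves the example of three clusters.

## 2. The relevance of planted patterns

We first fix some notation. We write $\langle X,Y\rangle=\operatorname{tr}XY^T$, $\|X\|$ for the Frobenius norm, $\|X\|_2$ for the spectral norm and $w(X)$ for the complex numerical radius. The set of real $m\times k$ isometries is $\mathcal Q_{m,k}$. For a square matrix $C$, let

$$\Gamma_C(X)=CXC^T+C^TXC,\qquad D_C=\Gamma_C(I)=CC^T+C^TC. \tag{2.2}$$

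For $M\in\mathbb R^{r\times r}$ and $C\in\mathbb R^{k\times k}$, let

$$\lambda(M,C)=\lambda_{\max}(C\otimes M+C^T\otimes M^T)=\max_{\|R\|=1}2\langle C,R^TMR\rangle . \tag{2.3}$$

Thus $\rho(M)=\lambda(M,M)$ is the largest eigenvalue of the self-adjoint map $\Gamma_M$. Blondel et al. [5] iterate this map to define the self-similarity matrix of a graph.

Limits of random quantities are in probability as $m,n\to\infty$. "With high probability" means with probability tending to one.

**Definition 1.** Let $M\in\mathbb R^{r\times r}$ be fixed. A *noisy matrix with pattern $M$ and frame $W\in\mathcal Q_{m,r}$* is a matrix

$$A=WMW^T+G, \tag{2.4}$$

where $G$ has independent centered entries and one of the following holds.

(i) The entries of $G$ are Gaussian with variance $1/m$.

(ii) Uniformly in $i,j$, we have $m\,\mathbb EG_{ij}^2\to1$ and $|G_{ij}|\le\eta_m$, where $\eta_m\log^2m\to0$. The entries of $W$ are $O(m^{-1/2})$.

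Case (ii) contains directed block models. Split $m$ nodes into $r$ clusters with sizes of order $m$, and let the columns of $W$ be their normalized indicator vectors. Draw each arc $(i,j)$ independently, loops included, with probability

$$p+\sqrt{mp(1-p)}\,(WMW^T)_{ij},$$

where $p\le1/2$ and $mp/\log^4m\to\infty$. Subtracting $p$ from every entry of the adjacency matrix and dividing by $\sqrt{mp(1-p)}$ gives (2.4). The pattern is the small weighted graph that describes the excess of arcs between clusters.

From now on, $A$ has pattern $M$ and frame $W$, and $B$ has pattern $N$ and frame $W'$. They need not be independent.

**Definition 2.** The coupling *recovers* $M$ if there is a $\delta>0$ such that, with high probability, every pair with $f(U,V)\ge\max f-\delta$ satisfies $\|U^T(WMW^T)U\|\ge\delta$. It *misses* $M$ if $\|W^TU\|\to0$ uniformly over the maximizers of $f$.

Recovery thus means that a non-vanishing part of the pattern survives the projection.

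## 3. The set of projections and its convergence

This section first collects two properties of the noise. We then use them to replace (1.1) by a deterministic problem whose size does not depend on $m$ and $n$.

Throughout the section we may assume case (ii). Indeed, in case (i), an orthogonal change of basis turns $W$ into a frame as in (ii) without changing the law of $G$. Replacing the entries of modulus larger than $m^{-1/4}$ by zero then leaves $G$ unchanged with high probability.

### 3.1. Two properties of the noise

We use the inequality of Brailovskaya and van Handel [6, Section 2.3.2], combined with Lehner's formula ([15], see also [1, (1.6)]). Let $Y$ be a sum of independent centered symmetric $d\times d$ matrices of spectral norm at most $\eta$. Put $\sigma^2=\|\mathbb EY^2\|_2$ and $v^2=\max_{\|H\|=1}\mathbb E\langle H,Y\rangle^2$. For deterministic matrices $X_0=X_0^T$ and $F\succ0$, and for $t\ge0$, we have with probability at least $1-2de^{-t}$

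$$\begin{aligned}\lambda_{\max}(X_0+Y)\le{}&\lambda_{\max}\big(X_0+F^{-1}+\mathbb E[YFY]\big)\\&+\kappa\Big(\sqrt{v\sigma}\log^{3/4}d+v\sqrt t+(\eta\sigma^2t^2)^{1/3}+\eta t\Big),\end{aligned} \tag{3.5}$$

where $\kappa$ is a universal constant.

**Lemma 3.** *Fix $k\times k$ matrices $C$ and $\Lambda\succ0$. Uniformly in $U\in\mathcal Q_{m,k}$, with $R=W^TU$,*

$$2\langle C,U^TGU\rangle\le\operatorname{tr}\Lambda(I-R^TR)+\operatorname{tr}\Lambda^{-1}D_C+o(1). \tag{3.6}$$

**Proof.** Fix $\varepsilon>0$ and put

$$Y=C\otimes G+C^T\otimes G^T,\qquad P=\big((1+\varepsilon)I-WW^T\big)^{-1},\qquad F=\Lambda^{-1}\otimes P.$$

The matrices $\mathbb E[GPG^T]$ and $\mathbb E[G^TPG]$ are diagonal, with diagonal entries $(1+\varepsilon)^{-1}+o(1)$. The matrix $\mathbb E[GPG]$ has entries $P_{ji}\,\mathbb EG_{ij}^2$, so its norm is $O(m^{-1/2})$. Hence

$$\mathbb E[YFY]\preceq\Gamma_C(\Lambda^{-1})\otimes I+o(1)I.$$

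Write $Y$ as a sum over the entries of $G$. Then $\sigma=O(1)$, $v=O(m^{-1/2})$ and $\eta=O(\eta_m)$. Inequality (3.5), with $X_0=-F^{-1}-\mathbb E[YFY]$ and $t=2\log m$, gives with high probability

$$Y\preceq\Lambda\otimes\big((1+\varepsilon)I-WW^T\big)+\Gamma_C(\Lambda^{-1})\otimes I+o(1)I.$$

Evaluate both quadratic forms at $\operatorname{vec}U$. This gives (3.6) with the additional term $\varepsilon\operatorname{tr}\Lambda$, and $\varepsilon$ is arbitrary. □

The second property is a standard moment computation, stated in terms of Voiculescu's model of a circular element [16]. Consider a Hilbert space with an orthonormal basis $e_\omega$ indexed by the finite words in the letters $1,2$. Define $\ell_ie_\omega=e_{i\omega}$ and $g=\ell_1+\ell_2^*$. For a real polynomial $p$ in two non-commuting variables, put $\tau(p)=\langle e_\emptyset,p(g,g^*)e_\emptyset\rangle$. For a monomial, $\tau(p)$ counts the non-crossing pairings of the factors in which each $g$ is paired with a $g^*$.

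**Lemma 4.** *If $x,y\in\mathbb R^m$ are deterministic with entries $O(m^{-1/2})$, then*

$$x^Tp(G,G^T)y-\tau(p)\,x^Ty\to0.$$

**Proof.** Let $p$ be a monomial of degree $q\ge1$, and expand the expectation as a sum over walks. A walk contributes only if each entry of $G$ occurring in it occurs at least twice. Consider the walks of a given shape, with $e$ distinct entries and $s\le e+1$ distinct indices. Their total contribution is $O(m^{s-e-1}\eta_m^{q-2e})$.

Only the shapes with $s=e+1$ and $q=2e$ remain in the limit. They run twice along each edge of a tree and are therefore closed. They correspond to the pairings counted by $\tau(p)$, and each contributes $x^Ty+o(1)$.

In the variance, only pairs of walks with a common entry contribute. Their union is connected, so each shape contributes $O(m^{s-e-2})=O(1/m)$. □

### 3.2. The limit problem

Let $\mathcal K_k(M)$ be the compact set of pairs $(R,Z)\in\mathbb R^{r\times k}\times\mathbb R^{k\times k}$ for which there are $T_1,T_2\in\mathbb R^{k\times k}$ with

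$$Z=R^TMR+T_1+T_2^T,\qquad R^TR+T_1T_1^T+T_2T_2^T\preceq I_k. \tag{3.7}$$

The inequality expresses the competition between pattern and noise: a larger overlap $R$ with the frame leaves less room for the noise terms $T_1$ and $T_2$.

**Theorem 1.** *For fixed $k$, the set $\{(W^TU,U^TAU):U\in\mathcal Q_{m,k}\}$ converges to $\mathcal K_k(M)$ in the Hausdorff distance.*

**Proof.** Since $U^TAU=R^TMR+U^TGU$ with $R=W^TU$, it suffices to treat $M=0$.

*Every projection is close to $\mathcal K_k(0)$.* This set is a linear image of the set of contractions $[R^T,T_1,T_2]$. It is therefore convex. Its support function at $(H,C)$ is the nuclear norm of $[H^T,C,C^T]$, which equals $\operatorname{tr}(H^TH+D_C)^{1/2}$.

Add the inequality $2\langle H,R\rangle\le\operatorname{tr}\Lambda R^TR+\operatorname{tr}\Lambda^{-1}H^TH$ to (3.6), and take $\Lambda=(H^TH+D_C+\varepsilon I)^{1/2}$ with $\varepsilon>0$ arbitrarily small. We obtain

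$$\max_U\big(\langle H,W^TU\rangle+\langle C,U^TGU\rangle\big)\le\operatorname{tr}(H^TH+D_C)^{1/2}+o(1).$$

Finitely many such inequalities confine all projections to any given neighborhood of $\mathcal K_k(0)$.

*Every point of $\mathcal K_k(0)$ is close to a projection.* By compactness and density, it suffices to approximate one point for which the inequality in (3.7) is strict. The construction is a truncation of Popescu's Poisson kernel [18].

Append to $W$ a set of $k$ columns with entries $\pm m^{-1/2}$, so that the resulting matrix $\widetilde W$ satisfies $\widetilde W^T\widetilde W\to I$. A random choice of signs shows that this is possible.

We have $ge_\omega=e_{1\omega}+\ell_2^*e_\omega$ and $g^*e_\omega=e_{2\omega}+\ell_1^*e_\omega$. By induction on the length of $\omega$, there are polynomials $p_\omega$ with $p_\emptyset=1$ and $p_\omega(g,g^*)e_\emptyset=e_\omega$. By Lemma 4, the matrices $K_\omega=p_\omega(G,G^T)\widetilde W$ satisfy

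$$K_\nu^TK_\omega\to\delta_{\nu,\omega}I,\qquad K_\nu^TGK_\omega\to(\delta_{\nu,1\omega}+\delta_{2\nu,\omega})I. \tag{3.8}$$

Append $k$ rows to $R$ to get a matrix $\widetilde R$ with $\widetilde R^T\widetilde R=I-T_1T_1^T-T_2T_2^T$. For $\omega=i_1\cdots i_q$, let $T_\omega=T_{i_1}\cdots T_{i_q}$, with $T_\emptyset=I$. Define

$$U_L=\sum_{|\omega|\le L}K_\omega\widetilde RT_\omega^T,\qquad E_L=\sum_{|\omega|\le L}T_\omega\widetilde R^T\widetilde RT_\omega^T=I-\sum_{|\omega|=L+1}T_\omega T_\omega^T.$$

For fixed $L\ge1$, (3.8) gives

$$U_L^TU_L\to E_L,\qquad W^TU_L\to R,\qquad U_L^TGU_L\to T_1E_{L-1}+E_{L-1}T_2^T.$$

Moreover, $\|I-E_L\|_2\le\|T_1T_1^T+T_2T_2^T\|_2^{L+1}$, which tends to zero as $L\to\infty$. For large $L$, the isometry $U_L(U_L^TU_L)^{-1/2}$ gives the required approximation. □

The limit of the coupling problem is therefore

$$c_k(M,N)=\max\{\langle Z,Z'\rangle:(R,Z)\in\mathcal K_k(M),\ (R',Z')\in\mathcal K_k(N)\}. \tag{3.9}$$

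**Theorem 2.** *Let $k$ be fixed.*

(a) *The maximum of $f$ converges to $c_k(M,N)$. For each $\varepsilon>0$ there is a $\delta>0$ such that, with high probability, $f(U,V)\ge\max f-\delta$ implies that $(W^TU,U^TAU,W'^TV,V^TBV)$ is within $\varepsilon$ of a maximizer of (3.9).*

(b) *The coupling recovers $M$ if $c_k(M,N)>c_k(0,N)$. It misses $M$ if $R=0$ in every maximizer of (3.9).*

(c) *We have $c_k(0,0)=2k$. The maximizers are given by $R=0$, $R'=0$, $Z=Z'$ and $ZZ^T+Z^TZ=4I$.*

**Proof.** Part (a) follows from Theorem 1, continuity and compactness.

If $(R,Z)\in\mathcal K_k(M)$ and $R^TMR=0$, then $(R,Z)\in\mathcal K_k(0)$. When $c_k(M,N)>c_k(0,N)$, the function $\|R^TMR\|$ is therefore positive on the compact set of maximizers. Both statements of (b) now follow from (a).

For (c), the parallelogram law and (3.7) give

$$\|T_1+T_2^T\|^2\le2k-2\|R\|^2-\|T_1-T_2^T\|^2. \tag{3.10}$$

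Thus $\|Z\|^2\le2k$ on $\mathcal K_k(0)$, with equality exactly when $R=0$, $T_1=T_2^T=Z/2$ and $D_Z=4I$. The Cauchy–Schwarz inequality completes the proof. □

In (c), $Z$ may be $\sqrt2$ times any orthogonal matrix. For pure noise and $k\ge2$, a continuum of mutually non-similar projections is thus asymptotically optimal. This is consistent with the different fixed points observed for non-symmetric matrices in [11].

## 4. Thresholds for recovery

In this section we first treat two matrices with the same pattern. We then compare the resulting threshold with the best possible one.

### 4.1. Some inequalities

Put $h_M(C)=\max\{\langle C,Z\rangle:(R,Z)\in\mathcal K_k(M)\}$. As seen above, $h_0(C)=\operatorname{tr}D_C^{1/2}$ is the nuclear norm of $[C,C^T]$.

**Lemma 5.** (a) *If $\Lambda\succ0$ and $\lambda(M,\Lambda^{-1/2}C\Lambda^{-1/2})\le1$, then $2h_M(C)\le\operatorname{tr}\Lambda+\operatorname{tr}\Lambda^{-1}D_C$.*

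(b) *If $2\langle C,R^TMR\rangle>\operatorname{tr}D_C^{1/2}R^TR$ for some $R\in\mathbb R^{r\times k}$, then $h_M(C)>h_0(C)$.*

**Proof.** For (a), apply (2.3) to $R\Lambda^{1/2}$ to get $2\langle C,R^TMR\rangle\le\operatorname{tr}\Lambda R^TR$. We also have

$$2\langle C,T_1+T_2^T\rangle\le\operatorname{tr}\Lambda(T_1T_1^T+T_2T_2^T)+\operatorname{tr}\Lambda^{-1}D_C.$$

Add these inequalities and use (3.7).

For (b), write $[C,C^T]=D_C^{1/2}E$ with $EE^T=I$. For small $t$, the overlap $tR$ and the matrices $[T_1,T_2]=(I-t^2R^TR)^{1/2}E$ are feasible in (3.7). They give

$$\langle C,Z\rangle=h_0(C)+t^2\Big(\langle C,R^TMR\rangle-\tfrac12\operatorname{tr}D_C^{1/2}R^TR\Big)+O(t^4).\qquad\square$$

We call $M_0$ a *summand* of $M$ if $M_0=P^TMP$ for an isometry $P$ whose range is nonzero and invariant under $M$ and $M^T$. The inequality in the next lemma is a case of Haagerup's Cauchy–Schwarz inequality [17, Chapter 7]. We include a proof because we need the case of equality.

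**Lemma 6.** (a) *For $M\ne0$, there is an $S\succeq0$ with $\|S\|=1$ and $\Gamma_M(S)=\rho(M)S$. The range of any such $S$ is invariant under $M$ and $M^T$.*

(b) *If $\rho(M)=1$ and $D_C\preceq I$, then $\lambda(M,C)\le1$. Equality implies that $M$ has a summand $M_0$ with $D_{M_0}=I$.*

**Proof.** Let $R$ attain (2.3), with compact singular value decomposition $R=P\Sigma Q^T$. The matrices $X=P\Sigma P^T$ and $Y=Q\Sigma Q^T$ have norm one, and

$$\begin{aligned}\lambda(M,C)&=2\big\langle\Sigma^{1/2}P^TMP\Sigma^{1/2},\ \Sigma^{1/2}Q^TCQ\Sigma^{1/2}\big\rangle\\&\le\langle X,\Gamma_M(X)\rangle^{1/2}\langle Y,\Gamma_C(Y)\rangle^{1/2}.\end{aligned} \tag{4.11}$$

For $C=M$, this shows that $X$ maximizes the Rayleigh quotient of $\Gamma_M$, so we can take $S=X$. For any $S$ as in (a) and $x\in\ker S$,

$$0=x^T\Gamma_M(S)x=\|S^{1/2}M^Tx\|^2+\|S^{1/2}Mx\|^2.$$

The kernel of $S$, and hence its range, is invariant under $M$ and $M^T$. This proves (a).

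If $D_C\preceq I$, every symmetric $Y$ of norm one satisfies

$$\langle Y,\Gamma_C(Y)\rangle=2\langle C^TY,YC^T\rangle\le\operatorname{tr}YD_CY\le1.$$

Thus $\rho(C)\le1$ by (a), and $\lambda(M,C)\le1$ by (4.11). In the case of equality, $X$ and $Y$ are eigenvectors as in (a), and we have $Q^TD_CQ=I$ and $P^TMP=Q^TCQ$. The last matrix is then a summand $M_0$ of both $M$ and $C$, and $D_{M_0}=Q^TD_CQ=I$. □

### 4.2. Two matrices with the same pattern

Let $J=e_1e_2^T+e_2e_3^T\in\mathbb R^{3\times3}$ be the adjacency matrix of the directed path on three nodes. The matrix $J\otimes J+J^T\otimes J^T$ is the adjacency matrix of disjoint undirected paths on $3,2,2,1,1$ nodes. Hence $\rho(J)=\sqrt2$.

**Theorem 3.** *Let $\rho(M)=1$ and $k\ge2$. Suppose that $A$ and $B$ both have pattern $\theta M$, with $\theta>0$. There is a number $\theta_k$, depending only on $M$ and $k$, such that the coupling misses the pattern for $\theta<\theta_k$ and recovers it for $\theta>\theta_k$. Moreover:*

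(a) *We have $1\le\theta_k\le\theta_2\le2^{1/4}$.*

(b) *With $\alpha$ and $\beta$ real,*

$$\theta_2^{-1}=\max\Big\{\sqrt2\,w(M),\ \max_{\alpha^2+\beta^2=1}\|\alpha M+\beta M^T\|_2\Big\}. \tag{4.12}$$

(c) *For $k\ge r$, we have $\theta_k=1$ if and only if $M$ has a summand $M_0$ with $M_0M_0^T+M_0^TM_0=I$.*

(d) *For $M=2^{-1/4}J$, we have $\theta_k=2^{1/4}$ for every $k\ge2$.*

**Proof.** *Existence of the threshold.* By the Cauchy–Schwarz inequality,

$$c(\theta):=c_k(\theta M,\theta M)=\max\|\theta R^TMR+T_1+T_2^T\|^2,$$

where the maximum is taken subject to the inequality in (3.7). In every maximizer of (3.9), $Z$ has this maximal norm. The function $c$ is convex, and the choice $R=0$ shows that $c(\theta)\ge c(0)=2k$. The set of $\theta\ge0$ with $c(\theta)=2k$ is therefore an interval $[0,\theta_k]$. We show below that $\theta_k$ is finite.

For $\theta>\theta_k$, we have $c_k(0,\theta M)\le\sqrt{2k\,c(\theta)}<c(\theta)$, so the pattern is recovered.

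For $0<\theta<\theta_k$, let $(R,T_1,T_2)$ be a maximizer. The convex function $s\mapsto\|sR^TMR+T_1+T_2^T\|^2$ is at most $2k$ on $[0,\theta_k]$ and equals $2k$ at an interior point. It therefore equals $2k$ at $s=0$, and (3.10) gives $R=0$. The pattern is missed.

*Two bounds.* Define

$$\mu_k^-=\max_{D_C=I_k}\lambda(M,C),\qquad\mu_k^+=\max_{D_C\preceq I_k}\lambda(M,C).$$

Replacing $C$ by $C\oplus2^{-1/2}$ shows that $\mu_k^-$ is nondecreasing in $k$. We claim that

$$1/\mu_k^+\le\theta_k\le1/\mu_k^-. \tag{4.13}$$

Suppose that $D_C=I$ and $\theta\lambda(M,C)>1$. Lemma 5(b) gives a point of $\mathcal K_k(\theta M)$ with $\langle C,Z\rangle>k$. Since $\|C\|^2=k/2$, we get $\|Z\|^2>2k$. This proves the upper bound.

Suppose next that $\theta\mu_k^+\le1$, and let $(R,Z)\in\mathcal K_k(\theta M)$. Put $C=Z/2$. Let $\Lambda$ be obtained from $D_C$ by replacing each eigenvalue $d$ by $\max(1,d)$. Then $\widetilde C=\Lambda^{-1/2}C\Lambda^{-1/2}$ satisfies

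$$D_{\widetilde C}=\Lambda^{-1/2}\Gamma_C(\Lambda^{-1})\Lambda^{-1/2}\preceq\Lambda^{-1/2}D_C\Lambda^{-1/2}\preceq I,$$

so Lemma 5(a) applies to $\theta M$. Since $\max(1,d)+d/\max(1,d)=1+d$, it gives

$$\|Z\|^2=2\langle C,Z\rangle\le k+\operatorname{tr}D_C=k+\tfrac12\|Z\|^2.$$

Hence $c(\theta)=2k$, and (4.13) is proved.

*Part (b).* The function $\lambda(M,C)$ is convex in $C$ and invariant under orthogonal similarities of $C$. For $k=2$, we may assume that

$$C=\begin{bmatrix}x&b\\-b&y\end{bmatrix},\qquad D_C=2\operatorname{diag}(x^2+b^2,\ y^2+b^2).$$

For fixed $b$, the condition $D_C\preceq I$ defines a square in the $(x,y)$-plane, and $D_C=I$ at its corners. Thus $\mu_2^+=\mu_2^-=\theta_2^{-1}$.

The corners with $x=y$ give the matrices $C$ equal to $2^{-1/2}$ times a rotation. Diagonalizing the rotation by the angle $\varphi$ over $\mathbb C$ gives

$$\lambda(M,C)=2^{-1/2}\lambda_{\max}(e^{i\varphi}M+e^{-i\varphi}M^T),$$

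whose maximum over $\varphi$ is $\sqrt2\,w(M)$. The corners with $x=-y$ give, up to orthogonal similarity, the matrices $C=\alpha e_1e_2^T+\beta e_2e_1^T$ with $\alpha^2+\beta^2=1$. For these, $\lambda(M,C)=\|\alpha M+\beta M^T\|_2$.

*Part (a).* Lemma 6(b) and (4.13) give $1\le\theta_k\le1/\mu_2^-=\theta_2$. We now use the classical inequality $w(M\otimes M)\le\|M\|_2\,w(M)$ [14]. It holds because $M/\|M\|_2$ is a convex combination of unitary matrices $Q$, and $w(Q\otimes M)=w(M)$. Together with (4.12), it yields

$$1=\rho(M)\le2w(M\otimes M)\le2\|M\|_2\,w(M)\le\sqrt2\,\theta_2^{-2}.$$

*Part (c).* If $\theta_k=1$, then $\mu_k^+\ge1$, and Lemma 6(b) provides the summand. Conversely, let $M_0=P^TMP$ be a summand of order $s$ with $D_{M_0}=I$. The choice $R=P/\sqrt s$ in (2.3) gives $\lambda(M,M_0)\ge1$. Thus $\mu_k^-\ge\mu_s^-\ge1$.

*Part (d).* If $R^T=[r_1,r_2,r_3]$, then $\langle C,R^TJR\rangle=r_2^T(C^Tr_1+Cr_3)$. Hence

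$$\lambda(J,C)=\|[C^T,C]\|_2=\|D_C\|_2^{1/2}.$$

For $M=2^{-1/4}J$, both bounds in (4.13) therefore equal $2^{1/4}$. □

Every normal pattern satisfies the condition in (c), on the invariant subspace of its eigenvalues of largest modulus.

The two terms in (4.12) are the signal-to-noise ratios of the Hermitian matrices $e^{i\varphi}A+e^{-i\varphi}A^T$ and of the matrices $\alpha A+\beta A^T$. Already for $k=2$, the coupling attains the best of these ratios without being told which one it is. In contrast, separate projections of the symmetric parts, which extend the method of [7], never find a skew-symmetric pattern.

### 4.3. The best possible threshold

Part (a) of the next theorem is the usual second moment bound (compare [2]), adapted to our model. Parts (b) and (c) show two ways in which a coupling reaches it.

**Theorem 4.** *Let $A$ have pattern $M\in\mathbb R^{r\times r}$, and let $k$ be fixed.*

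(a) *Suppose that $\rho(M)<1$, that $G$ is Gaussian, and that $W$ is uniform on $\mathcal Q_{m,r}$ and independent of $G$. Then $\mathbb E\|W^TU\|^2=O(m^{-1/2})$ for every $U\in\mathcal Q_{m,k}$ computed from $A$, $M$ and data independent of $(W,G)$.*

(b) *Suppose that $\rho(M)>1$ and $k\ge r$, and let $S$ be as in Lemma 6. If $B$ has pattern $tS^{1/2}MS^{1/2}$ with a sufficiently large constant $t$, then the coupling recovers $M$.*

(c) *Suppose that $\rho(M)>1$ and $k\ge r$. Then the following problem, which does not involve $M$, also recovers $M$ in the sense of Definition 2:*

$$\max\{\langle U^TAU,C\rangle:U\in\mathcal Q_{m,k},\ \operatorname{tr}(CC^T+C^TC)^{1/2}=1\}. \tag{4.14}$$

**Proof.** Write $\rho=\rho(M)$.

(a) Given $W$, the density of $A$ with respect to the law of $G$ is

$$L_W=\exp\big(m\langle A,WMW^T\rangle-m\|M\|^2/2\big).$$

Let $\mathbb E_0$ denote expectation when $A=G$. Let $\widehat W$ be an independent copy of $W$, and put $Q=W^T\widehat W$. Bayes' formula and the Cauchy–Schwarz inequality give

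$$\begin{aligned}\mathbb E\|W^TU\|^2&\le\sqrt k\;\mathbb E\big\|\mathbb E[WW^T\mid A]\big\|=\sqrt k\;\mathbb E_0\big\|\mathbb E_W[L_WWW^T]\big\|\\&\le\sqrt k\,\Big(\mathbb E\big[\|Q\|^2e^{m\langle M,Q^TMQ\rangle}\big]\Big)^{1/2}.\end{aligned}$$

The exponent is at most $m\rho\|Q\|^2/2$ by (2.3). On the set of contractions, $Q$ has density $\gamma_m\det(I-Q^TQ)^{(m-2r-1)/2}$, with $\gamma_m=O(m^{r^2/2})$ [10, Chapter 7]. Since $\det(I-Q^TQ)\le e^{-\|Q\|^2}$, the last expectation is, for large $m$, at most

$$\gamma_m\int_{\mathbb R^{r\times r}}\|Q\|^2e^{-((1-\rho)m-2r-1)\|Q\|^2/2}\,dQ=O(1/m).$$

(b) Put $N=S^{1/2}MS^{1/2}$ and $C=N\oplus0_{k-r}$. Then

$$D_N=S^{1/2}\Gamma_M(S)S^{1/2}=\rho S^2.$$

For $R=[S^{1/2},0]$, we obtain

$$2\langle C,R^TMR\rangle=\operatorname{tr}D_N=\rho>\sqrt\rho=\operatorname{tr}D_C^{1/2}R^TR.$$

Thus $h_M(C)>h_0(C)$ by Lemma 5(b).

The point $([I_r,0],tC)$ belongs to $\mathcal K_k(tN)$, so $c_k(M,tN)\ge t\,h_M(C)$. On the other hand, multiplication by contractions does not increase the nuclear norm. Hence $h_0(R'^TNR')\le h_0(C)$ for every contraction $R'$, and (3.10) gives $c_k(0,tN)\le t\,h_0(C)+2k$. Theorem 2(b) applies as soon as $t>2k/(h_M(C)-h_0(C))$.

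(c) After maximization over $C$, the objective of (4.14) is a continuous function of $Z=U^TAU$. It is at most $1$ at the points of $\mathcal K_k(M)$ with $R^TMR=0$. By the proof of (b), it exceeds $1$ at some point of $\mathcal K_k(M)$. We conclude from Theorem 1 as in Theorem 2(b). □

## 5. Application to graph matching

The graphs in [11, Section 5.2] are summarized there by the directed path $J$ and are projected in dimension $k=3$. We consider the corresponding pattern $\theta J$, which keeps only the excess of arcs from each cluster to the next.

By Theorem 3(d), two graphs with this pattern are missed for $\theta<1$ and recovered for $\theta>1$. We now compute the matching. The entry $(i,j)$ of $W^TUV^TW'$ is a positive multiple of the inner product between the projected centroids of cluster $i$ in the first graph and cluster $j$ in the second. Since $f(U,-V)=f(U,V)$, this matrix can only be determined up to sign.

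**Theorem 5.** *Let $A$ and $B$ have pattern $\theta J$ with $\theta>1$. For $k\ge3$,*

$$\max f\to2k+2\theta^2+\theta^{-2}-3. \tag{5.15}$$

*For $k=3$, the maximizers of $f$ satisfy*

$$W^TUV^TW'=\pm\frac{2\theta^4-1}{\theta^2}\operatorname{diag}\Big(\frac1{2\theta^2+2},\ \frac1{2\theta^2+1},\ \frac1{2\theta^2+2}\Big)+o(1). \tag{5.16}$$

**Proof.** By Theorem 2 and the Cauchy–Schwarz inequality, we have to maximize $\|Z\|^2$ over $\mathcal K_k(\theta J)$.

*Upper bound.* Write $R^T=[r_1,r_2,r_3]$. After an orthogonal change of basis in $\mathbb R^k$, we have $r_2=ye_1$ with $0\le y\le1$. Put

$$a=\sqrt{1-y^2},\qquad b=\sqrt{1+\theta^2y^2},\qquad\Delta_t=\operatorname{diag}(t,1,\dots,1).$$

Then $b^2+\theta^2a^2=1+\theta^2$, and

$$F=\begin{bmatrix}I_k\\\theta r_2^T\end{bmatrix}\Delta_b^{-1}$$

is an isometry. Since $I-r_2r_2^T=\Delta_a^2$, the inequality in (3.7) means that

$$[T_1,r_1]=\Delta_aE_1,\qquad[T_2,r_3]=\Delta_aE_2$$

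for some contraction $[E_1,E_2]$. Put $Y_i=E_iF$. Then $[Y_1,Y_2]$ is a contraction, and

$$Z=(T_1+\theta r_1r_2^T)+(T_2+\theta r_3r_2^T)^T=\Delta_aY_1\Delta_b+(\Delta_aY_2\Delta_b)^T.$$

Separating the first row and column, we write

$$Y_i=\begin{bmatrix}s_i&v_i^T\\u_i&H_i\end{bmatrix},\qquad Z=\begin{bmatrix}ab(s_1+s_2)&(bu_2+av_1)^T\\bu_1+av_2&H_1+H_2^T\end{bmatrix}.$$

Let $s,u,v,h$ be the Frobenius norms of the pairs $(s_1,s_2)$, $(u_1,u_2)$, $(v_1,v_2)$, $(H_1,H_2)$. The rows and columns of a contraction have norm at most one, so

$$s^2+v^2\le1,\qquad u^2+h^2\le k-1,\qquad s^2+u^2\le2. \tag{5.17}$$

The relation between $a$ and $b$ gives $2\theta ab\le1+\theta^2$ and $(bu+av)^2\le(1+\theta^2)(u^2+\theta^{-2}v^2)$. Therefore

$$\begin{aligned}\|Z\|^2&\le2a^2b^2s^2+(bu+av)^2+2h^2\\&\le\tfrac12(\theta+\theta^{-1})^2s^2+(1+\theta^2)u^2+(1+\theta^{-2})v^2+2h^2\\&=(1+\theta^{-2})(s^2+v^2)+2(u^2+h^2)+(\theta^2-1)(s^2+u^2)-\tfrac12(\theta-\theta^{-1})^2s^2.\end{aligned}$$

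By (5.17), this is at most the value in (5.15).

*The case of equality.* Let $k=3$. Equality in the last step forces $s=0$, $v=1$, $u^2=2$ and $h=0$. In particular, $u_1$ and $u_2$ come from two unit columns of a contraction, so they are orthonormal. Equality in the two preceding steps forces

$$(v_2,v_1)=(u_1,u_2)/\sqrt2,\qquad b=\sqrt2\,\theta^2a. \tag{5.18}$$

Finally, $\|Y_1\|^2+\|Y_2\|^2=3\ge\|E_1\|^2+\|E_2\|^2$. Since $F$ is an isometry, this implies $E_i=Y_iF^T$.

Conversely, these conditions give $Y_1Y_1^T+Y_2Y_2^T=I$ and define a feasible point attaining the bound. For $k>3$, append zero columns to $R$ and replace $T_i$ by $T_i\oplus2^{-1/2}I_{k-3}$. This proves (5.15).

*The matching.* Let again $k=3$, and regard $u_1,u_2$ as vectors of $\mathbb R^3$ orthogonal to $e_1$. The last columns of $E_i=Y_iF^T$ give $r_1=xu_1$ and $r_3=xu_2$, where $x=\theta y/b$. From (5.18),

$$x^2=\frac{2\theta^4-1}{\theta^2(2\theta^2+2)},\qquad y^2=\frac{2\theta^4-1}{\theta^2(2\theta^2+1)}.$$

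In the basis $(u_1,e_1,u_2)$, we have $R=R_0:=\operatorname{diag}(x,y,x)$ and $Z=zJ$, with $z=b+a/\sqrt2$. The maximizers of $\|Z\|$ are thus exactly the pairs $(R_0Q,\ zQ^TJQ)$ with $Q$ orthogonal.

A maximizer of (3.9) consists of two such pairs, given by $Q$ and $Q'$, with $Z=Z'$. Then $Q'Q^T$ commutes with $J$, so it is upper triangular with constant diagonal. Being orthogonal, it equals $\pm I$. Hence $RR'^T=\pm R_0^2$, and Theorem 2(a) gives (5.16). □

Above the threshold, the three clusters are thus matched in the correct order. The transition is discontinuous. The limit of $W^TUV^TW'$ is zero for every $\theta<1$, while the matrix in (5.16) tends to

$$\pm\operatorname{diag}(1/4,\ 1/3,\ 1/4)\qquad\text{as }\theta\downarrow1.$$

For the eigenvectors and singular vectors of low-rank perturbations of Gaussian matrices, the overlap instead grows continuously from zero [3,4].

The example also shows what is gained by projecting two graphs together. For the path we can take $S=\frac12\operatorname{diag}(1,\sqrt2,1)$, and then $S^{1/2}JS^{1/2}$ is a positive multiple of $J$. Let $k\ge3$ and $2^{-1/4}<\theta<1$. A graph with pattern $\theta J$ is missed when it is coupled with itself or with an equally faint graph. By Theorem 4(b), it is recovered when it is coupled with an independent graph that has a sufficiently strong pattern of the same shape.

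## 6. Conclusion

We have determined the limit of the coupling problem for noisy matrices when the patterns and the dimension of the projections are fixed. For a common pattern and $k\ge2$, the threshold in amplitude exceeds the value at which $\rho=1$ by a factor of at most $2^{1/4}$. The directed path on three clusters attains this factor for every $k\ge2$. When $k$ is at least the order of the pattern, the loss can be removed by a suitable second matrix or by the normalization (4.14).

Several questions remain. For $k\ge3$, the threshold of a general pattern is determined by (3.9) and bounded by (4.13), but we have no closed formula for it. Graphs of bounded average degree lie outside our model. Finally, our results concern global and nearly global maximizers. It would be interesting to know whether the gradient method of [11], started at random, reaches the same thresholds.
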